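# How Depth and Sequence Length Limit Norm-Based Generalization Bounds for Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Norm-based generalization bounds for $L$-layer Transformers can be made independent of the sequence length $T$, but they contain a factor $(1+4B)^L$, where $B$ bounds the query–key weights. We determine how far this factor can be reduced for the $\ell_{1,1}$-constrained class of Li et al. (2026). When all other norms are at most one, the dimension-free sample complexity is $B^{O(L_*)}$ with $L_*=\min\{L,\,Te^B/B,\,e^{2B}/B\}$, for every 1-Lipschitz activation. A matching lower bound $B^{\Omega(L_*)}$ holds for the linear activation. Networks of unlimited depth are therefore learnable, at a cost doubly exponential in $B$. For ReLU networks of unlimited depth, the sample complexity is $\exp(T^{1+o(1)})$ throughout $B\le T\le e^{B/2}$, and it saturates beyond that length. Finally, for large value and output norms we prove a lower bound exponential in $L$ at every depth, which rules out the published $\mathcal O((L+\log n)/n)$ excess risk bound.

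## 1 Introduction

Transformers (Vaswani et al., 2017) are used with many layers and long inputs. A theory of their generalization should say what each of these costs in training data.

Norm-based analyses address this question without counting parameters. They constrain the weights, bound the covering numbers of the resulting class $\mathcal F$, and so control the *excess risk*
$$
\mathcal E(\widehat f_n):=R(\widehat f_n)-\inf_{f\in\mathcal F}R(f).
$$
The bound of Edelman et al. (2022) is logarithmic in $T$, and those of Trauger and Tewari (2024) and Li et al. (2026) do not involve $T$. For 1-Lipschitz activations, all three propagate errors through the layers using a product of the form
$$
\alpha=\big(B_vB_c(1+4B)\big)^L, \tag{1}
$$
where $B$, $B_v$ and $B_c$ bound the query–key, value and output matrices.

The factor $(B_vB_c)^L$ is familiar from feedforward networks. The factor $(1+4B)^L$ is specific to attention, and it remains when $B_v=B_c=1$. We ask whether it is a real statistical cost. It is real up to an effective depth, which depends on the sequence length and on the activation. Our contributions are the following.

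- For $B_v=B_c=1$, we prove excess risk bounds in which $L$ is replaced by $\min\{L,Te^B/B,e^{2B}/B\}$. They are uniform in depth, width and embedding dimension.
- We prove lower bounds against all estimators. For the linear activation, they determine the logarithm of the sample complexity up to universal constants, jointly in $L$, $T$ and $B$. For ReLU, they show that the sample complexity of deep networks is nearly exponential in $T$ until $T=e^{B/2}$.
- For large $B_vB_c$, we show that $\Omega((B_vB_cB/400)^L)$ samples are necessary at every depth, already with four tokens and noiseless labels.

## 2 Related Work

The closest results are the upper bounds of Edelman et al. (2022), Trauger and Tewari (2024) and Li et al. (2026), whose multi-layer architecture we use. Truong (2024) refines the single-layer bounds. Sakai and Imaizumi (2026) weaken the exponential dependence on depth in exchange for polynomial dependence on the hidden dimension. For unrestricted weights, Edelman et al. give an $\Omega(\log T)$ pseudo-dimension bound, and Yang et al. (2026) show that hard-attention Transformers with $W$ parameters have VC dimension about $LW\log(TW)$. We know of no earlier statistical lower bound that exhibits the factor $B^L$, or an exponential dependence on $T$, under norm constraints. We borrow two ideas from feedforward networks: amplifying a linear first layer to obtain a lower bound (Bartlett et al., 2017), and replacing a deep tail by a univariate Lipschitz function (Golowich et al., 2018).

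Our proofs also draw on the dynamics of attention. Dong et al. (2021) showed that tokens collapse in networks without skip connections, and Wu et al. (2024) studied this through products of stochastic matrices. Geshkovski et al. (2024) showed that clusters can persist for exponentially long times in a continuous model. Kim et al. (2021) observed that attention is most sensitive at a token whose attention distribution has large variance. We also use the sharp comparison between total variation and Hilbert's projective metric (Cohen and Fausti, 2023). The main new step is a matching upper and lower estimate of how long a sensitive token can coexist with the clusters between which it divides its attention.

## 3 Preliminaries

The letters $c$, $C$ and $B_0$ denote positive universal constants, and $\asymp$ means equality up to such constants.

### 3.1 Self-Attention and Transformers

An input $X\in\mathbb R^{T\times d}$ has rows $x_1,\dots,x_T$, and $x_1$ is the `[CLS]` token. A block has weights $W_{QK}\in\mathbb R^{d\times d}$, $W_v\in\mathbb R^{d\times k}$ and $W_c\in\mathbb R^{k\times d}$. Let $\Pi$ be the projection onto the Euclidean unit ball, let $\sigma$ act entrywise, and put
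$$
A(X)=\operatorname{softmax}(XW_{QK}X^\top)X,\qquad
\psi(u)=\Pi\Big(\sigma\big(\Pi(\sigma(uW_v)W_c)\big)\Big).
$$
Starting from $X^{(1)}=X$, a network of depth $L$ computes
$$
U^{(l)}=A_l(X^{(l)}),\qquad X^{(l+1)}=\psi_l(U^{(l)}),\qquad f(X)=\langle w,x_1^{(L+1)}\rangle,
$$
where $\psi_l$ acts on each row. As in Li et al. (2026), there are no skip connections. We write $\|W\|_{1,1}=\sum_{i,j}|W_{ij}|$.

**Assumption 3.1 (Bounded Parameters and Data).** The activation is 1-Lipschitz with $\sigma(0)=0$. The data satisfy $\|x_t\|_2\le1$ and $|Y|\le1$. The readout satisfies $\|w\|_2\le1$, and in every block
$$
\|W_{QK}\|_{1,1}\le B,\qquad \|W_v\|_{1,1}\le B_v,\qquad \|W_c\|_{1,1}\le B_c,
$$
where $B\ge2$.

**Assumption 3.2 (Unit Value and Output Norms).** $B_v=B_c=1$.

Let $\mathcal F_L$ be the class of such networks of depth at most $L$. We allow $L=\infty$.

### 3.2 Excess Risk and Complexity Measures

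We use the squared loss, $R(f)=\mathbb E(Y-f(X))^2$, and measure excess risk relative to $\mathcal F_L$. An empirical risk minimizer is any member of $\mathcal F_L$ within $1/n$ of the infimum of the empirical risk.

**Definition 3.3 (Dimension-Free Sample Complexity).** The number $n_\varepsilon(L,T)$ is the least $n\ge1$ with the following property. For all $d$, all $k$ and every sequence length at most $T$, some estimator based on $n$ i.i.d. examples has $\mathbb E\,\mathcal E(\widehat f_n)\le\varepsilon$ under every admissible distribution. We allow $T=\infty$, and the estimator need not take values in $\mathcal F_L$.

## 4 Excess Risk of Arbitrarily Deep Transformers

### 4.1 General Activations

**Theorem 4.1 (Effective-Depth Bound).** Suppose Assumptions 3.1 and 3.2 hold, and let
$$
L_*=\min\Big\{L,\ \frac{Te^{B}}{B},\ \frac{e^{2B}}{B}\Big\}.
$$
Every empirical risk minimizer satisfies
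$$
\mathbb E\,\mathcal E(\widehat f_n)\le B^{CL_*}\min\Big\{\frac{L^2\log^{2}(2n)}{\sqrt n},\ n^{-1/8}\Big\}.
$$
In particular, $n_\varepsilon(L,T)\le B^{CL_*}\varepsilon^{-8}$ for $0<\varepsilon\le1$.

The two new terms in $L_*$ have different causes. Opposite clusters of tokens attend to each other with relative weight about $e^{-2B}$, so they eventually merge. In addition, a layer amplifies perturbations strongly only if it places some token between the clusters. That token pulls on a cluster with weight at least about $e^{-B}/T$, which speeds up the merger.

### 4.2 Nonnegative Activations

With nonnegative tokens, most layers contain a token to which every query gives weight $\Omega(1/T)$. Collapse is then much faster.

**Theorem 4.2 (Nonnegative Effective-Depth Bound).** If also $\sigma\ge0$, then Theorem 4.1 holds with $L_*$ replaced by
$$
L_+=\min\Big\{L,\ B+T\log B,\ \frac{e^{B/2}}{B}\Big\}.
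$$

## 5 Parameter-Dependent Lower Bounds

Throughout this section, Assumptions 3.1 and 3.2 hold, $B\ge B_0$, $L\ge4$ and $\varepsilon=10^{-3}$. All hard distributions are noiseless, with $Y=f(X)$ for some $f\in\mathcal F_L$.

### 5.1 Linear Activations

**Theorem 5.1 (Linear Lower Bound).** If $\sigma(x)=x$ on $[-1,1]$ and $T\ge4$, then $n_\varepsilon(L,T)\ge B^{cL_*}$.

Combining this with Theorem 4.1 gives our first main result.

**Corollary 5.2.** For the linear and hard-tanh activations and all $T\ge4$,
$$
\log n_\varepsilon(L,T)\asymp\min\Big\{L,\ \frac{Te^{B}}{B},\ \frac{e^{2B}}{B}\Big\}\log B .
$$

Thus the exponent $L$ in (1) can be replaced by $L_*$. In a bound valid for all 1-Lipschitz activations, it cannot be replaced by anything of smaller order.

### 5.2 ReLU Activations

**Theorem 5.3 (ReLU Lower Bound).** Suppose $\sigma(x)=x$ on $[0,1]$ and $T\ge B_0$. With $\widetilde T=\min\{T,e^{B/2}\}$,
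$$
\log n_\varepsilon(L,T)\ge c\,\min\Big\{L,\ \frac{\widetilde T}{\log\widetilde T}\Big\}\log\log\widetilde T .
$$

Together with Theorem 4.2, this gives the second main result.

**Corollary 5.4.** For ReLU and $B\le T\le e^{B/2}$,
$$
\exp(cT/\log T)\le n_\varepsilon(\infty,T)\le\exp(CT\log^2T).
$$
For $T\ge e^{B/2}$,
$$
\log n_\varepsilon(L,T)\asymp\min\{L,\ e^{B/2}/B\}\log B .
$$

**Remark 5.5.** This is consistent with the length-independent bound of Trauger and Tewari (2024), which pays for all $L$ layers at every length. Corollary 5.4 shows that only about $T$ layers need to be paid for. For deep networks, a length-independent bound can therefore conceal a nearly exponential dependence of the true sample complexity on $T$.

## 6 Lower Bounds under Larger Norms

We now drop Assumption 3.2. For linear and ReLU activations, it is the largest scale at which a depth-free bound can hold.

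**Theorem 6.1 (Large-Norm Lower Bound).** Suppose Assumption 3.1 holds, $\sigma$ is linear or ReLU, $L<\infty$ and $\varepsilon\le10^{-3}$. If $B_vB_c>1$, then $n_\varepsilon(L,1)\ge(B_vB_c)^L/8$. If $B_vB_c\ge24$ and $B\ge16$, then
$$
n_\varepsilon(L,4)\ge\frac1{32}\Big(\frac{B_vB_cB}{400}\Big)^L .
$$
The hard targets have depth exactly $L$, and the labels are noiseless.

**Remark 6.2.** With fixed norms and $\delta=1/n$, Theorem 5.3 of Li et al. (2026) asserts an excess risk of $\mathcal O((L+\log n)/n)$ in the realizable case. Theorem 6.1 shows that this cannot hold for any estimator. Their covering argument bounds the *logarithm* of the covering number by $(\gamma_{\mathrm{ML}}+\eta_{\mathrm{ML}})^3/\delta^2$, and the stated theorem takes a second logarithm of this quantity.

**Remark 6.3.** All our hard instances have embedding dimension proportional to $n$. They do not conflict with bounds that count parameters.

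## 7 Conclusion

We determined how much of the attention factor in norm-based Transformer bounds is necessary. With unit value and output norms, the sample complexity grows exponentially with depth and then saturates. The saturation depth is roughly proportional to the sequence length, until that length is exponential in the query–key norm. With larger norms there is no saturation.

Two questions remain. The first is to close the polylogarithmic gap in Corollary 5.4 and to find the best depth-free exponent of $n$, which we have not optimized. The second is to treat skip connections, to which our upper bounds do not apply.

## Impact Statement

This work is mathematical, and we foresee no direct societal risk from it.

## A Proofs in Section 4

### A.1 Lipschitz Constants Uniform in Depth

In this subsection, inputs range over the cube $[-1,1]^{T\times d}$, and $\|\cdot\|_{\max}$ denotes the largest absolute entry.

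For a block, let $c_j=\sum_i|(W_c)_{ij}|$, so that $\sum_jc_j\le1$. On $[-1,1]^d$, both projections in $\psi$ are inactive, because their arguments have $\ell_1$ norm at most one. Moreover $\psi(0)=0$ and
$$
|\psi(u)_j-\psi(u')_j|\le c_j\|u-u'\|_\infty. \tag{2}
$$
Hence $\psi$ is 1-Lipschitz from $\ell_\infty$ to $\ell_1$.

Let $\operatorname{osc}_j(X)$ be the maximum minus the minimum of column $j$, and put $D_l=\sum_j\operatorname{osc}_j(X^{(l)})$. Attention forms convex combinations of rows, so (2) gives
$$
D_{l+1}\le\max_j\operatorname{osc}_j(U^{(l)})\le\max_j\operatorname{osc}_j(X^{(l)})\le\min\{2,D_l\}. \tag{3}
$$
If $\sigma\ge0$, then column $j$ of $X^{(2)}$ lies in $[0,c_j]$, so $D_2\le1$.

Write $S_{ts}=x_tW_{QK}x_s^\top$ for the scores, $p_{ts}$ for the attention weights, and $u_t=\sum_sp_{ts}x_s$. Differentiating the softmax gives
$$
\mathrm du_t=\sum_sp_{ts}\,\mathrm dx_s+\sum_sp_{ts}(x_s-u_t)\,\mathrm dS_{ts}. \tag{4}
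$$
For fixed weights, $|\mathrm dS_{ts}|\le2B\|\mathrm dX\|_{\max}$. The derivative of $A_l$ at $X^{(l)}$ therefore has operator norm at most $1+2Bm_l$ for $\|\cdot\|_{\max}$, where
$$
m_l:=\max_{t,j}\sum_sp^{(l)}_{ts}\,\big|x^{(l)}_{sj}-u^{(l)}_{tj}\big|\le\min\{1,D_l\}.
$$

Let $\Lambda_L$ be the supremum of $\prod_l(1+2Bm_l)$ over all networks in $\mathcal F_L$ and all inputs. Pointwise Lipschitz constants multiply under composition, and the cube is convex. Thus every $f\in\mathcal F_L$ is $\Lambda_L$-Lipschitz for $\|\cdot\|_{\max}$. Clearly $\Lambda_L\le(1+2B)^L$.

We prove three further bounds on $\Lambda_L$. We will use the estimate
$$
\sum_{i\ge0}\log(1+4B\lambda^i)\le\frac{C\log^2B}{1-\lambda}\qquad(0<\lambda<1), \tag{5}
$$
which follows by splitting the sum where $4B\lambda^i$ falls below one.

**Lemma A.1.** Let $B_\sigma=B/4$ if $\sigma\ge0$, and $B_\sigma=B$ otherwise. There is an integer $2\le N_0\le Ce^{2B_\sigma}/B$, depending only on $B_\sigma$, such that $D_l\le2(4/5)^{l-N_0}$ for all $l\ge N_0$. Consequently,
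$$
\log\Lambda_\infty\le C(e^{2B_\sigma}/B)\log B.
$$

*Proof.* The log-ratio of two rows of the attention matrix has oscillation at most $\Delta=BD_l^2$, since
$$
|(x_t-x_{t'})W_{QK}(x_s-x_{s'})^\top|\le BD_l^2.
$$
The log-odds that the two rows assign to any set thus differ by at most $\Delta$. The logistic function increases by at most $\tanh(\Delta/4)$ on an interval of length $\Delta$, so this bounds their total variation distance. By (3),
$$
D_{l+1}\le D_l\tanh(BD_l^2/4).
$$

Put $v_l=BD_l^2/4$. Then $v_2\le B_\sigma$ and
$$
v_{l+1}\le v_l\tanh^2v_l\le v_l-v_le^{-2v_l}.
$$
The function $ve^{-2v}$ decreases on $[1,\infty)$. For $y\ge1$, at most $1+e^{2y}/y$ indices $l\ge2$ therefore have $v_l\in(y-1,y]\cap[1,\infty)$. Summing over $y=B_\sigma,B_\sigma-1,\dots$ shows that $v_l<1$ after $Ce^{2B_\sigma}/B$ layers. From then on, $D_l$ contracts by a factor $\tanh1<4/5$ per layer. The last claim follows from (5). ∎

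**Lemma A.2.** $\log\Lambda_\infty\le C(Te^B/B)\log B$.

*Proof.* Fix a network and an input. For a block $l$ that is neither first nor last, set
$$
\theta_l=D_l-D_{l+2},\qquad \tau_l=D_{l+1}-D_{l+2}\le\theta_l.
$$
Then $\sum_l\theta_l\le4$ and $\sum_l\tau_l\le2$. The first block, the last block and the at most $4B$ blocks with $\theta_l>1/B$ contribute at most $CB\log B$ to $\sum_l\log(1+2Bm_l)$. Consider any other block $l$, and let $t$ be a token attaining $m_l$.

Write $Z=X^{(l+1)}$. By (3), some column $j$ of $U^{(l+1)}$ has oscillation at least $D_{l+2}$. This has three consequences:

- $D_{l+2}\le\operatorname{osc}_j(Z)\le D_{l+1}$;
- every other column of $Z$ has oscillation at most $\tau_l$;
- the maximum and minimum of column $j$ of $U^{(l+1)}$ are within $\tau_l$ of those of column $j$ of $Z$.

Let $r\le D_{l+1}/2\le1$ be the distance from $z_{tj}$ to the nearer extreme of column $j$ of $Z$.

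*Step 1: $r$ controls the amplification.* Let $t'$ be a token at the other extreme. Then $|z_{tj}-z_{t'j}|\ge D_{l+2}-r$. By (2), some column $i$ satisfies
$$
|u^{(l)}_{ti}-u^{(l)}_{t'i}|\ge D_{l+2}-r.
$$
Since $\operatorname{osc}_i(X^{(l)})\le D_l$, the mean $u^{(l)}_{ti}$ lies within $\theta_l+r$ of an extreme of column $i$ of $X^{(l)}$. The corresponding mean absolute deviation is thus at most $2(\theta_l+r)$. Every other column of $X^{(l)}$ has oscillation at most $\theta_l+r$. Hence $m_l\le2(\theta_l+r)$, and
$$
\log(1+2Bm_l)\le4B\theta_l+\log(1+4Br). \tag{6}
$$

*Step 2: $r$ forces contraction in the next block.* Let $u=\sum_sp_sz_s$ be a row of $U^{(l+1)}$ whose $j$th entry is within $\tau_l$ of the extreme nearer to $z_{tj}$. Then
$$
p_tr\le\tau_l,\qquad \|z_t-u\|_\infty\le r+\tau_l.
$$
The weights have the form $p_s=e^{\langle q,z_s\rangle}/K$ with $\|q\|_1\le B$. Their entropy equals $\log K-\langle q,u\rangle$ and is at most $\log T$. Therefore
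$$
p_t\ge T^{-1}e^{\langle q,z_t-u\rangle}\ge T^{-1}e^{-Br-1},
$$
and so
$$
r\le eT\tau_l\,e^{Br}. \tag{7}
$$

*Step 3: summation.* The terms $4B\theta_l$ in (6) sum to at most $16B$. By (7), the blocks with $r\le1/2$ have $\sum\log(1+4Br)\le8eBTe^{B/2}$. If $r>1/2$, then (7) and $\tau_l\le1/B$ give
$$
1\le2eT\tau_l\,e^{BD_{l+1}/2}\le2e^2T\int_{D_{l+2}}^{D_{l+1}}e^{Bv/2}\,\mathrm dv .
$$
These intervals have disjoint interiors and lie in $[0,2]$. There are thus at most $4e^2Te^B/B$ such blocks, and each has $\log(1+4Br)\le\log(1+4B)$. Adding the contributions proves the lemma. ∎

**Lemma A.3.** If $\sigma\ge0$, then $\log\Lambda_\infty\le C(B+T\log B)\log B$.

*Proof.* For $l\ge2$, the entries of $X^{(l)}$ are nonnegative. Put $h_l=\sum_j\max_tx^{(l)}_{tj}$. By (2),
$$
h_{l+1}\le\|X^{(l)}\|_{\max}\le h_l\le1.
$$
So $h_l-h_{l+1}\le1/B$ for all but at most $B$ blocks $l\ge2$.

Fix such a block, and let $j$ be a column containing the largest entry of $X^{(l)}$. All entries in the other columns are at most $h_l-h_{l+1}\le1/B$. Hence
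$$
|S_{ts}-(W_{QK})_{jj}\,x_{tj}x_{sj}|\le1 .
$$
Choose $s^*$ to maximize $(W_{QK})_{jj}x_{sj}$. Since $x_{tj}\ge0$, we have $S_{ts^*}\ge\max_sS_{ts}-2$ for every $t$. Every query thus gives token $s^*$ weight at least $e^{-2}/T$. By (3),
$$
D_{l+1}\le(1-e^{-2}/T)D_l.
$$
Apply (5) to these blocks, and bound each of the at most $B+1$ others by $\log(1+2B)$. ∎

### A.2 Covering Numbers

Inputs now satisfy Assumption 3.1. Let $\mathcal N(\delta,\mathcal F)$ be the supremum of the $L_2(Q)$ covering numbers over empirical measures $Q$, and let $0<\delta\le1$.

**Lemma A.4.** For $L<\infty$,
$$
\log\mathcal N(\delta,\mathcal F_L)\le CBL^3\Lambda_L^2\,\delta^{-2}\big(BL+\log(1/\delta)\big).
$$

*Proof.* *Step 1: discarding input coordinates.* For a block, define
$$
a_j=\frac{\|(W_{QK})_{j\cdot}\|_1+\|(W_{QK})_{\cdot j}\|_1}{3B}+\frac{\|(W_v)_{j\cdot}\|_1}{3},\qquad\text{so that }\sum_ja_j\le1.
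$$
For two inputs $X,X'$, let $e_t=\sum_ja_j|x_{tj}-x'_{tj}|$ and $\bar e=T^{-1}\sum_te_t$. Along the segment between them, $|\mathrm dS_{ts}|\le3B(e_t+e_s)$ and $p_{ts}\le e^{2B}/T$. By (4),
$$
\|(u_t-u_t')W_v\|_1\le\Gamma(e_t+\bar e),\qquad\Gamma=9Be^{2B}.
$$
The same bound holds for the $\ell_1$ distance between the output rows, which dominates the quantity $e_t$ of the next block. Iterating gives
$$
|f(X)-f(X')|\le(3\Gamma)^L(e_1+\bar e).
$$

Let $\pi_j$ be the $L_2(Q)$ norm of $|x_{1j}|+T^{-1}\sum_t|x_{tj}|$, so that $\sum_j\pi_j^2\le4$. The set
$$
J=\{j:\pi_j>\delta(3\Gamma)^{-L}/2\}
$$
does not depend on $f$, and $\log(1+|J|)\le C(BL+\log(1/\delta))$. By Minkowski's inequality, setting the input columns outside $J$ to zero changes $f$ by at most $\delta/2$ in $L_2(Q)$. This is the same as deleting the corresponding entries of the first $W_{QK}$ and $W_v$.

*Step 2: rounding.* Put $\eta=\delta^2/(64BL^2\Lambda_L^2)$. Round all matrix entries toward zero to multiples of $\eta$, and round $w$ toward zero to multiples of $\sqrt\eta$. The network stays in $\mathcal F_L$, and each matrix moves by at most $\sqrt{B\eta}$ in Frobenius norm.

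By (2) and (4), rounding one block moves each of its output rows by at most $3\sqrt{B\eta}$ in $\ell_2$. The remaining blocks and the readout amplify this by at most $\Lambda_L$. Rounding $w$ costs at most $\sqrt\eta$, because the final token has $\ell_1$ norm at most one. The total error is at most $4L\Lambda_L\sqrt{B\eta}=\delta/2$.

*Step 3: counting.* After division by its mesh, each rounded matrix, and also the readout, is an integer array of $\ell_1$ norm at most $q=\lceil B/\eta\rceil$. In each hidden layer, at most $4q$ coordinates meet a nonzero weight. Permuting hidden coordinates does not change $f$, so we may place these first.

Each array is then supported on a fixed set of at most $(|J|+4q)^2$ positions. The number of resulting functions is at most
$$
L\big(2(|J|+4q)^2+1\big)^{(3L+1)q}.
$$
Take logarithms, using $\Lambda_L\le(1+2B)^L$ to bound $\log q$. ∎

**Lemma A.5.** Let $r=\lceil50/\delta\rceil$ and $N=N_0+2r$. Every network of depth greater than $N$ is uniformly within $2\delta$ of some $\phi\circ f'$, where $f'\in\mathcal F_N$ and $\phi:[-1,1]\to[-1,1]$ is 1-Lipschitz.

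*Proof.* Let $\gamma_l=\max_jc_j$ in block $l$, and let $G_l=\gamma_1\cdots\gamma_l$. By (2), $\|X^{(l+1)}\|_{\max}\le G_l$. Outside a column $j$ attaining $\gamma_l$, the entries of $X^{(l+1)}$ have absolute value at most
$$
(1-\gamma_l)G_{l-1}=G_{l-1}-G_l.
$$
These differences sum to at most one, so some $l\in(N_0+r,N]$ has $G_{l-1}-G_l\le1/r\le\delta$.

Since $\|u_1^{(i)}-x_1^{(i)}\|_\infty\le D_i$, replacing $A_i$ by the identity for all $i>l$ changes the output by at most
$$
\sum_{i>l}D_i\le10(4/5)^r\le\delta.
$$
The output is now a function of $x_1^{(l+1)}$ that is 1-Lipschitz for $\ell_\infty$ and vanishes at zero. Keeping only coordinate $j$ costs at most another $\delta$. Take $f'(X)=x_{1j}^{(l+1)}$. ∎

### A.3 Proof of Theorems 4.1 and 4.2

Let $L_\circ$ denote $L_*$ or $L_+$, as appropriate. Lemmas A.1–A.3 and the bound $\Lambda_L\le(1+2B)^L$ give $\Lambda_L\le B^{CL_\circ}$. Also $L_\circ\ge1$, and
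$$
\log\min\{L,N_0\}\le C\min\{L,B\}\le CL_\circ.
$$

The 1-Lipschitz maps from $[-1,1]$ to itself have uniform $\delta$-entropy at most $C/\delta$. Apply Lemma A.5, and then Lemma A.4 at depth $\min\{L,N\}\le C\min\{L,N_0\}/\delta$. After rescaling $\delta$, this gives
$$
\log\mathcal N(\delta,\mathcal F_L)\le B^{CL_\circ}\delta^{-6}. \tag{8}
$$

The squared loss is 4-Lipschitz on $[-1,1]$. Symmetrization and contraction give $\mathbb E\,\mathcal E(\widehat f_n)\le8\mathfrak R_n+1/n$, where $\mathfrak R_n$ is the Rademacher complexity of $\mathcal F_L$. For a class bounded by one, Massart's lemma and Dudley's inequality state that
$$
\mathfrak R_n\le\delta+\sqrt{\frac{2\log\mathcal N(\delta,\mathcal F_L)}{n}},\qquad
\mathfrak R_n\le4\delta+\frac{12}{\sqrt n}\int_\delta^1\sqrt{\log\mathcal N(v,\mathcal F_L)}\,\mathrm dv .
$$
Use the first with (8) and $\delta=n^{-1/8}$. Use the second with Lemma A.4 and $\delta=n^{-1/2}$. ∎

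## B Proofs in Section 5

### B.1 From Sensitivity to Sample Complexity

**Lemma B.1.** Suppose Assumption 3.1 holds. Let $f\in\mathcal F_L$, $0<\zeta\le1/2$ and $Z,Z'\in\mathbb R^{T\times d_0}$. Assume that:

- the rows of $Z$ have norm at most $1-2\zeta$;
- the rows of $Z'-Z$ have norm at most $\delta$;
- $|f(Z)-f(Z')|\ge1/5$.

Then $n_\varepsilon(L,T)>\zeta^2/(2\delta)$ for every $\varepsilon\le10^{-3}$.

*Proof.* Suppose $m:=2n\le\zeta^2/\delta$, and take $d=(m+1)d_0$. Divide the columns into blocks $0,\dots,m$. For $1\le j\le m$, let $X_j$ have $Z/(1-\zeta)$ in block $0$, have $(m/\zeta)(Z'-Z)$ in block $j$, and vanish elsewhere. Its rows have norm at most $(1-2\zeta)/(1-\zeta)+\zeta\le1$.

For $\omega\in\{0,1\}^m$, let
$$
P_\omega=(1-\zeta,\ \zeta\omega_1/m,\ \dots,\ \zeta\omega_m/m)^\top\otimes I_{d_0}.
$$
In the first block of $f$, replace $W_{QK}$ by $P_\omega W_{QK}P_\omega^\top$ and $W_v$ by $P_\omega W_v$. Pad all other weights with zeros. The displayed vector has $\ell_1$ norm at most one, so no $\ell_{1,1}$ norm increases. The resulting network $f_\omega\in\mathcal F_L$ satisfies
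$$
f_\omega(X_j)=f(X_jP_\omega)=f\big(Z+\omega_j(Z'-Z)\big).
$$

Draw $\omega$ uniformly, draw $X$ uniformly from $\{X_1,\dots,X_m\}$, and set $Y=f_\omega(X)$. A test point is absent from the sample with probability at least $1/2$. Its label then has conditional variance at least $1/100$. Every estimator therefore has expected excess risk at least $1/200>\varepsilon$ for some $\omega$. ∎

We apply this lemma to scalar networks. For $z\in\mathbb R^T$, define
$$
\Psi(z)_t=F_z(z_t),\qquad F_z(y)=\frac{\sum_sz_se^{\beta yz_s}}{\sum_se^{\beta yz_s}}.
$$
The function $F_z$ is nondecreasing, because its derivative is $\beta$ times a variance.

In the rest of this appendix, $\beta$ exceeds a large universal constant and $\beta\le B-5$. Put $\nu=1-2/\beta$. Take $d=k=1$, $W_v=W_c=w=1$ and $W_{QK}=\beta/\nu^2\le\beta+5$. On input $\nu z$, the state after $l$ blocks is $\nu\Psi^l(z)$. This holds for $z\in[-1,1]^T$ under the hypothesis of Theorem 5.1, and for $z\in[0,1]^T$ under that of Theorem 5.3.

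Suppose that $3\le N\le L-1$ and that two such vectors satisfy
$$
\|z-z'\|_\infty\le\frac2\beta\Big(\frac{20}\beta\Big)^N,\qquad
|\Psi^{N+1}(z)_1-\Psi^{N+1}(z')_1|\ge\frac14. \tag{9}
$$
Lemma B.1 with $\zeta=1/\beta$ then gives
$$
n_\varepsilon(L,T)\ge\frac{(\beta/20)^N}{4\beta}\ge\beta^{N/2}. \tag{10}
$$

### B.2 Proof of Theorem 5.1

We may assume $T<\infty$. Take $\beta=B-5$ and $M=\lfloor T/2\rfloor-1$. Consider states with the `[CLS]` token at $x$, one token at $-x$, and $M$ tokens at each of $a$ and $-a$, where $0\le x\le a\le1$. The map $\Psi$ preserves this form. For $y\ge0$,
$$
F_z(y)=\frac{Ma\sinh(\beta ya)+x\sinh(\beta yx)}{M\cosh(\beta ya)+\cosh(\beta yx)}
\ge\frac{a\tanh(\beta ya)}{1+\frac{\cosh(\beta yx)}{M\cosh(\beta ya)}}
\ge\frac a2\tanh(\beta ya). \tag{11}
$$

Suppose $a\ge1-1/\beta$ and $x\le1/\beta$. Then $\beta a^2\ge\beta-2$ and $\beta ax\le1$. Since $\tanh v\ge3v/4$ on $[0,1]$, (11) yields
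$$
F_z(a)\ge a-C\big(e^{-2\beta}+e^{-\beta}/M\big),\qquad F_z(x)\ge\beta x/4. \tag{12}
$$
For a small enough $c$, set
$$
N=\min\big\{L-1,\ \lfloor c\min\{e^{2\beta},Me^\beta\}/\beta\rfloor\big\}.
$$

Start from $a_0=1$ and $x_0=\delta$, and let $(x_l,a_l)$ be the state after $l$ steps. The continuous function $\delta\mapsto\max_{0\le l\le N}x_l$ vanishes at $0$ and is at least $1/\beta$ at $\delta=1/\beta$. Choose $\delta$ for which it equals $1/\beta$.

By (12) and the choice of $N$, induction gives $a_l\ge1-1/\beta$ for all $l\le N$. Each step therefore multiplies $x_l$ by at least $\beta/4$. It follows that $x_N=1/\beta$ and $\delta\le\beta^{-1}(4/\beta)^N$. By (11),
$$
x_{N+1}\ge\tfrac12a_N\tanh a_N\ge\tfrac14.
$$
Starting instead from $x_0=0$ gives $x_{N+1}=0$. Thus (9) holds. Since $N\ge cL_*$, the theorem follows from (10). ∎

### B.3 Proof of Theorem 5.3

Take $M=\lfloor e^{-3}\widetilde T\rfloor$ and $\beta=2\log M$. Then $\beta\le B-5$ and $M+2\le T$. Consider states with the `[CLS]` token at $x$, $M$ tokens at $a$, and one token at $b$. We call $a$ and $b$ the anchors, and write $(x^+,a^+,b^+)$ for the next state. We work in the box
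$$
x\in I:=\Big[\frac12-\frac1\beta,\ \frac12+\frac1\beta\Big],\qquad
0\le a\le\frac1{4\beta},\qquad 1-\frac1{4\beta}\le b\le1.
$$

*Step 1: the anchors move slowly.* A query at $a$ has all its scores in $[0,1/4]$. It puts weight at most $2e^{1/4}/M$ outside its own group. The query at $b$ has self-score at least $\beta-1/2$. It puts weight at most
$$
e^{1/2-\beta}\big(Me^{1/4}+e^{\beta/2+1}\big)\le7/M
$$
on the other tokens.

Each anchor therefore moves by at most $7/M$ in one step, and its attention distribution has mean absolute deviation at most $14/M$. By (4), $a^+$ and $b^+$ are Lipschitz on the box, for the maximum norm, with constant $1+28\beta/M\le2$.

*Step 2: the first token is unstable.* The query at $x$ has self-weight $p\le e^{\beta x^2}/M\le Ce^{-\beta/4}$. The log-ratio of its weights on $b$ and on the group at $a$ is
$$
\theta=\beta x(b-a)-\beta/2,\qquad
\beta(x-\tfrac12)-0.3\le\theta\le\beta(x-\tfrac12).
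$$
Put $\pi=(1+e^{-\theta})^{-1}$. Uniformly on the box as $\beta\to\infty$, we have $x^+=\pi+o(1)$, and the attention variance is $V=\pi(1-\pi)+o(1)$. Since $|\theta|\le1.3$, we have $V\ge0.16$ for large $\beta$. Consequently,
$$
x^+\le0.3\ \text{ at the left end of }I,\qquad x^+\ge0.6\ \text{ at the right end of }I, \tag{13}
$$
and
$$
\frac{\partial x^+}{\partial x}=\beta V+p\big(1+\beta x(x-x^+)\big)\ge\frac\beta{10}.
$$
By (4), moving each anchor by at most $g$ moves $x^+$ by at most $3\beta g$.

*Step 3: two trajectories stay in the box.* Let
$$
N=\min\{L-1,\ \lfloor M/(28\beta)\rfloor\},
$$
and start from $a_0=0$, $b_0=1$ and $x_0\in I$. If $l\le N$ and $x_0,\dots,x_l\in I$, then Step 1 shows that the state stays in the box through time $l$.

We construct nested compact intervals $I=I_0\supset I_1\supset\dots\supset I_N$ such that $x_0\mapsto x_l$ maps $I_l$ onto $I$. Given $I_l$, (13) shows that the continuous function $x_0\mapsto x_{l+1}$ takes values on both sides of $I$ as $x_0$ ranges over $I_l$. It therefore maps some compact subinterval $I_{l+1}$ onto $I$.

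Choose two points of $I_N$ for which $x_N$ takes the two endpoints of $I$. By (13), their values of $x_{N+1}$ differ by at least $0.3$.

*Step 4: their starting points are close.* Let $e_l$ be the distance between the two values of $x_l$, and let $g_l$ be the larger of the two distances between corresponding anchors. Initially $g_0=0$. If $l<N$ and $g_l\le e_l/100$, then Steps 1 and 2 give
$$
e_{l+1}\ge\frac\beta{10}e_l-3\beta g_l\ge\frac\beta{20}e_l,\qquad
g_{l+1}\le2e_l\le\frac{e_{l+1}}{100}.
$$
Since $e_N=2/\beta$, induction yields $e_0\le(2/\beta)(20/\beta)^N$. Thus (9) holds, and (10) gives $\log n_\varepsilon(L,T)\ge\frac N2\log\beta$. This is the claimed bound, because $M\asymp\widetilde T$ and $\beta\asymp\log\widetilde T$. ∎

## C Proofs in Section 6

*Proof of Theorem 6.1.* Write $\rho=B_vB_c$. With one scalar token, $W_v=B_v$, $W_c=B_c$ and $w=1$, the network computes $\min\{1,\rho^Lx\}$ for $x\ge0$. Lemma B.1 with $Z=0$, $Z'=\rho^{-L}$ and $\zeta=1/2$ gives the first claim.

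For the second claim, put $\beta=B/16\ge1$ and $g=\rho/8\ge3$. We first realize the map $z\mapsto\operatorname{clip}(g\Psi(z))$, where clipping is to $[-1,1]$.

For the linear activation, take $W_{QK}=\beta$, $W_v=g/B_c$, $W_c=B_c$ and $w=1$. For ReLU, represent a scalar $y$ by $\iota(y)=\frac12(1+y,1-y)$, and take
$$
W_{QK}=\beta\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\quad
W_v=\frac1{B_c}\begin{pmatrix}1+g&1-g\\1-g&1+g\end{pmatrix},\quad
W_c=\frac{B_c}2I_2,\quad w=\frac{(1,-1)}{\sqrt2}.
$$
The scores are $\beta z_tz_s$, and
$$
\psi(\iota(y))=\Pi\big(\sigma(\iota(gy))\big)=\iota(\operatorname{clip}(gy)).
$$
In both cases $\|W_{QK}\|_{1,1}\le B/4$ and $\|W_v\|_{1,1}\le B_v/2$. We may therefore halve the input, and compensate by multiplying the first $W_{QK}$ by four and the first $W_v$ by two.

Now take $z=(x,-x,1,-1)$ with $0\le x\le1$. Inequality (11) holds for every $\beta>0$, and $(g/2)\tanh1\ge1$. Hence the last two tokens stay at $\pm1$, while
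$$
x^+\ge\min\{1,\lambda x\},\qquad\lambda=\tfrac38g\beta\ge\max\{1,\ \rho B/400\}.
$$
Starting from $x=\lambda^{-L}$ gives $x_L=1$, and starting from $x=0$ gives $x_L=0$. The two outputs differ by at least $1/\sqrt2$. Lemma B.1 with $\zeta=1/4$ and $\delta=\lambda^{-L}$ gives $n_\varepsilon(L,4)\ge\lambda^L/32$. ∎
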